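\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Negative Cost Majority Attacks on\\ Congested Blockchains: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A permissionless blockchain is meant to be protected by the expense of attacking it. Gans and Halaburda found that, once transaction fees are counted, this expense can be negative, even for a miner who starts with less than half of the hash power. We give a simpler proof of their main result. The setting is theirs: difficulty is fixed, blocks are congested and fees are dispersed. We state two conditions that they leave tacit, continuous mining costs and at least two active miners, and show that neither can simply be dropped. Given that slower blocks carry higher fees, which we also prove, the result follows from one cancellation and continuity. No optimal attack, break-even function or threshold equation is needed.
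\end{abstract}

\section{Introduction}

In the design of \cite{nakamoto2008}, anyone who outpaces the rest of the network can replace the recent history of a blockchain. The hope was that such a ``majority attack'' would not pay. \cite{budish2018,budish2025} expressed this hope as an incentive compatibility constraint. Because a successful attacker keeps the rewards on the blocks they mine, the net cost in that constraint can be zero; see also \cite{moroz2020}. Separately, \cite{carlsten2016} showed that transaction fees can give miners a reason to fork.

\cite{gans2023}, henceforth GH, found that fees can push the net cost below zero. An incumbent miner who attacks builds a chain that is slower than the original one, so each block is filled from a larger pool of transactions. Their main result (their Proposition~1) is that there is a threshold, strictly below half of the hash power, above which a miner gains from attacking even with nothing to double-spend.\footnote{The paper was published as \cite{gans2024}. Our numbering and comparisons refer to the 2023 version. We have not seen the journal text, and we know of no other proof.}

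GH reach that threshold in several steps. They find the attacker's cost-minimizing hash power, define a larger level at which the attack breaks even, assert that this level rises with the attacker's initial size, and solve an equation involving it.

We show that all of these steps can be removed. If a miner attacks with the hash power they already use, mining costs and block rewards cancel, and only the gain in fees remains. For a majority miner, that is already a successful attack. For a miner with exactly one half, the gain is still strictly positive, while the extra power needed to win is arbitrarily small. By continuity, the gain survives a little below one half.

The fee mechanism is due to GH, and the cancellation also appears in their treatment of rented hash power and of Proof of Stake. Our contribution is to notice that this cancellation, applied at one half, settles the minority case as well. The resulting proof uses nothing about the shape of costs beyond continuity, allows fees to vary with the power used in the attack, and recovers the threshold of GH whenever their equation determines one.

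Sections~\ref{sec:benchmark} and~\ref{sec:attack} recall the model. Section~\ref{sec:cost} contains the entire proof and compares it with the original. Section~\ref{sec:extension} computes the exact threshold in a linear case, and Section~\ref{sec:conclusion} concludes. The Appendix examines the two tacit conditions.

\section{Benchmark Without an Attack}\label{sec:benchmark}

Miner $i$ can supply hash power $h$ at a cost of $c_i(h)$ per unit of time, where $c_i$ is non-decreasing. That power finds blocks according to a Poisson process of rate $h/D$. The difficulty is $D=\tau H$, where $H$ is total hash power and $\tau$ is the target time between blocks. A block pays a reward $R\ge 0$ and expected fees $\Phi$. Taking these as given, miner $i$ chooses $h_i^*$ to maximize
\[
\frac{h}{D}(R+\Phi)-c_i(h),
\]
and $\sum_i h_i^*=H$. We call $i$ \emph{active} if $h_i^*>0$.

Throughout, fees are determined as in the formal argument for Lemma~2 of GH. A block has room for $b\ge1$ transactions. On average, $\sigma t$ transactions arrive in any interval of length $t$. Blocks are congested, $\tau\sigma>b$, so users bid for space. Their fees $\varphi\ge0$ are independent and identically distributed, independent of arrival times, and have finite mean $\mu$. Fees are \emph{dispersed}, meaning that their distribution is not a single point.

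A chain mined with power $x>0$ has a mean block interval of $D/x$. A block on that chain takes the $b$ highest fees that arrive in a window of this length, or all of them if there are fewer than $b$. Write $\tilde\Phi(x)$ for their expected sum. In particular, $\Phi=\tilde\Phi(H)$.

\section{Description of a Majority Attack}\label{sec:attack}

An attacker $A$ withdraws their power $h=h_A^*$ from the public chain and mines a private branch with power $x$. As in the baseline case of GH, difficulty, the block reward, users' bids and the other miners' power do not change during the attack. The attack is \emph{feasible} if
\begin{equation}\label{eq:feasible}
x>\max\{\tfrac12H,\;H-h\}.
\end{equation}
The private branch then grows faster than the public one and overtakes it with probability one, after an expected time $0<\mathcal L<\infty$.

The attacker gives up the profit from honest mining and receives the profit from the private branch. The \emph{net cost} per unit of time is therefore
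\begin{equation}\label{eq:net}
N_A(h,x)=\underbrace{\Big(\frac hD(R+\Phi)-c_A(h)\Big)}_{\text{honest profit}}
-\underbrace{\Big(\frac xD\big(R+\tilde\Phi(x)\big)-c_A(x)\Big)}_{\text{profit while attacking}}.
\end{equation}
Let $V_{attack}\ge0$ be any further benefit from the attack, such as a double-spend. An \emph{equilibrium without a majority attack} requires the incentive compatibility constraint
\begin{equation}\label{eq:IC}
N_A(h_A^*,x)\,\mathcal L\ \ge\ V_{attack}
\end{equation}
for every miner $A$ and every feasible $x$. One feasible attack with a negative net cost is enough to rule it out.

\section{Net Cost of a Majority Attack}\label{sec:cost}

\subsection{Fees on the attacking chain}

We first check that slower blocks carry higher fees. The comparison is that of GH, with an upper bound added to give continuity.

\begin{lemma}\label{lem:fees}
The function $\tilde\Phi$ is continuous and strictly decreasing.
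\end{lemma}

\begin{proof}
Let $x<y$, and fill two blocks from the same stream of transactions, using the windows $(0,D/y]\subset(0,D/x]$. The extra transactions in the longer window cannot lower the block's total, and they raise it by at most the sum of their own fees. With positive probability they raise it strictly. Indeed, choose $v\ge0$ with $0<\Pr(\varphi\le v)<1$; there is a positive probability that an extra transaction arrives and pays more than $v$, while all those in the shorter window pay at most $v$. Taking expectations,
\begin{equation}\label{eq:fees}
0<\tilde\Phi(x)-\tilde\Phi(y)\le\mu\sigma\Big(\frac Dx-\frac Dy\Big),
\end{equation}
which gives both claims.
\end{proof}

\subsection{General mining costs}

We can now prove the main result of GH.

\begin{proposition}\label{prop:main}
In the model above, suppose that costs are continuous and at least two miners are active. Each miner $A$ has a threshold $0<\hat h_A<\frac12H$, depending only on $c_A$, $\tilde\Phi$, $R$, $\tau$ and $H$, such that if $h_A^*>\hat h_A$, then $A$ has a feasible attack with negative net cost.

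Consequently, there is a single $0<\hat h<\frac12H$ such that, if any miner holds more than $\hat h$, there is no equilibrium without a majority attack, even when $V_{attack}=0$.
\end{proposition}

\begin{proof}
Set $x=h$ in \eqref{eq:net}. Costs and block rewards cancel, so by Lemma~\ref{lem:fees},
\begin{equation}\label{eq:cancel}
N_A(h,h)=\frac hD\big(\tilde\Phi(H)-\tilde\Phi(h)\big)<0\qquad\text{for }0<h<H.
\end{equation}
If $\frac12H<h<H$, the attack $x=h$ is feasible, and \eqref{eq:cancel} is its net cost.

Since $N_A$ is continuous and $N_A(\frac12H,\frac12H)<0$ by \eqref{eq:cancel}, there is $0<\hat h_A<\frac12H$ with
\begin{equation}\label{eq:near}
N_A(h,H-h)<0\qquad\text{for }\hat h_A<h\le\tfrac12H.
\end{equation}
For such $h$, any $x$ slightly above $H-h$ is feasible and still has $N_A(h,x)<0$.

With two or more active miners, $h_A^*<H$, so these cases cover every $h_A^*>\hat h_A$, and \eqref{eq:IC} fails. For a single threshold, take the largest $\hat h_A$.\footnote{If there are infinitely many miners, take the largest of $\frac13H$ and the thresholds of the at most two miners who hold more than $\frac13H$.}
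\end{proof}

\noindent In economic terms, as a miner's share approaches one half, the bill for the missing hash power goes to zero but the gain in fees does not.

\subsection{Comparison with the break-even argument}

In our notation, Lemma~1 of GH defines the break-even level $\bar{\bar h}_A(h)>h$ by $N_A(h,\bar{\bar h}_A(h))=0$, and then defines the threshold by $\hat h+\bar{\bar h}_A(\hat h)=H$. That route needs the break-even level to be well defined, to increase with $h$, and to yield a solution of the last equation. None of this has to be checked in the proof above.

These requirements are not automatic. The equation of GH says that
\begin{equation}\label{eq:root}
N_A(\hat h,H-\hat h)=0.
\end{equation}
With the linear cost $c_A(h)=h(R+\Phi)/D$, the left-hand side is negative throughout $(0,\frac12H)$, so there is no solution there. The argument in their lemma is restricted to non-linear costs, whereas Proposition~\ref{prop:main} treats both kinds together.

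The shorter route gives up nothing in the value of the threshold. If \eqref{eq:root} has solutions in $(0,\frac12H)$, then by continuity and \eqref{eq:cancel} there is a largest one, and it satisfies \eqref{eq:near}. So whenever the equation of GH determines a threshold, we may take $\hat h_A$ to be that number. If there is no solution, every $\hat h_A\in(0,\frac12H)$ works.

Finally, Lemma~1 of GH holds the attacker's revenue per block at a constant above $R+\Phi$, although the fee comparison makes it depend on $x$. We have kept that dependence. Our proof applies equally to the constant specification, since $N_A$ is again continuous and negative at $x=h$.

\section{Model Extension: An Exact Threshold}\label{sec:extension}

The threshold can be located exactly when additional hash power has a constant unit cost, as in Section~4.1 of GH. Let $p=(R+\Phi)/D>0$ be honest revenue per unit of hash power. Suppose that, for some $\kappa>1$,
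\begin{equation}\label{eq:kappa}
c_A(x)-c_A(h_A^*)\le\kappa p\,(x-h_A^*)\qquad\text{for all }x\ge h_A^*.
\end{equation}
Equality is the linear case. The next result combines GH's expression for the net cost in that case with Lemma~\ref{lem:fees}.

\begin{proposition}\label{prop:linear}
For $\kappa>1$, the equation
\begin{equation}\label{eq:exact}
\tilde\Phi(H-h)-\Phi=(\kappa-1)(R+\Phi)\,\frac{H-2h}{H-h}
\end{equation}
has a unique solution $\hat h_\kappa$ in $(0,\frac12H)$, and $\hat h_\kappa\to\frac12H$ as $\kappa\to\infty$. If \eqref{eq:kappa} holds and $\hat h_\kappa<h_A^*<H$, some feasible attack by $A$ has negative net cost. If \eqref{eq:kappa} holds with equality and $h_A^*\le\hat h_\kappa$, every feasible attack by $A$ has positive net cost.
\end{proposition}

\begin{proof}
Let
\[
B(h,x)=(\kappa-1)(R+\Phi)\Big(1-\frac hx\Big)-\big(\tilde\Phi(x)-\Phi\big).
\]
This function is continuous, strictly decreasing in $h$ and strictly increasing in $x$. Hence $B(h,H-h)$ falls strictly from a positive value at $h=0$ to a negative value at $h=\frac12H$. Its unique zero is $\hat h_\kappa$. On this interval the left-hand side of \eqref{eq:exact} is at most $\tilde\Phi(\frac12H)-\Phi$, which forces $H-2\hat h_\kappa\to0$ as $\kappa\to\infty$.

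Now let $h=h_A^*$. For $x\ge h$, \eqref{eq:net} and \eqref{eq:kappa} give $N_A(h,x)\le\frac xD B(h,x)$, with equality in the linear case. If $\hat h_\kappa<h\le\frac12H$, then $B(h,x)<0$ for $x$ slightly above $H-h$. If $\frac12H<h<H$, use \eqref{eq:cancel}. If $h\le\hat h_\kappa$, every feasible $x$ has $x>H-h>h$, and so $B(h,x)>B(h,H-h)\ge0$.
\end{proof}

\noindent It follows that the threshold in Proposition~\ref{prop:main} has to depend on costs. Take any finite allocation in which every miner holds less than $\frac12H$, however close the largest comes to that level. It is a benchmark outcome for the costs $c_i(x)=px+(\kappa-1)p\max\{x-h_i^*,0\}$. For large $\kappa$, every feasible attack then has a positive net cost.

\section{Conclusion}\label{sec:conclusion}

With fixed difficulty and congested blocks with dispersed fees, a miner who displaces all rivals finds blocks at the same rate and the same cost as before, and fills them with better transactions. That gain is strict at a share of one half, so with continuous costs it persists at somewhat smaller shares. This is all that the result of GH requires. How far below one half it reaches depends on the price of additional hash power.

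\appendix
\section*{Appendix}

GH use continuity tacitly when they solve for the break-even level and the threshold. Their fee comparison also requires an attack with less power than $H$, which a sole miner can mount only by cutting back. The following lemma shows that the two conditions in Proposition~\ref{prop:main} are not artifacts of our proof.

\begin{lemma}
The conclusion of Proposition~\ref{prop:main} can fail if costs are discontinuous, and it can fail if only one miner is active.
\end{lemma}

\begin{proof}
Let $p=(R+\Phi)/D$. First, give two miners the cost $px$ for $x\le\frac12H$ and $px+J$ for $x>\frac12H$, where $J>\mu\sigma$. It is optimal for each to supply $\frac12H$. A block cannot collect more than all the fees in its window, so $\frac xD\tilde\Phi(x)\le\mu\sigma$. Every feasible attack therefore has
\[
N_A(\tfrac12H,x)=J-\frac xD\big(\tilde\Phi(x)-\Phi\big)\ge J-\mu\sigma>0.
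\]

Second, give a sole miner the cost $p\max\{x-H,0\}$, so that supplying $H$ is optimal, and let $R\ge\mu\sigma\tau$. For $x\ge H$, we have $N_A(H,x)=\frac xD(\Phi-\tilde\Phi(x))\ge0$. For $x<H$, \eqref{eq:fees} gives $x(\tilde\Phi(x)-\Phi)\le\mu\sigma\tau(H-x)$, and so
\[
N_A(H,x)\ge\frac{H-x}{D}\,(R+\Phi-\mu\sigma\tau)\ge0.
\]
In both examples a miner holds at least $\frac12H$, yet \eqref{eq:IC} holds with $V_{attack}=0$.
\end{proof}

If the threshold is allowed to depend on the benchmark allocation, a share of exactly one half is the only obstacle that discontinuous costs create. Take $\hat h$ to be the largest of $\frac13H$ and the at most two holdings in $(\frac13H,\frac12H)$. Any miner above $\hat h$ holds at least $\frac12H$. Provided another miner is active, \eqref{eq:cancel} applies to that miner whatever the cost function. The attack $x=h_A^*$ is feasible if $h_A^*>\frac12H$. It is also feasible at $h_A^*=\frac12H$ if equality is admitted in \eqref{eq:feasible}, as it is in GH's formula for the cost of an attack.

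\begin{thebibliography}{9}

\bibitem[Budish(2018)]{budish2018}
Budish, E. (2018). The economic limits of Bitcoin and the blockchain. NBER Working Paper 24717.

\bibitem[Budish(2025)]{budish2025}
Budish, E. (2025). Trust at scale: The economic limits of cryptocurrencies and blockchains. \emph{Quarterly Journal of Economics}, 140(1):1--62.

\bibitem[Carlsten et~al.(2016)]{carlsten2016}
Carlsten, M., Kalodner, H., Weinberg, S.~M., and Narayanan, A. (2016). On the instability of Bitcoin without the block reward. In \emph{Proceedings of the ACM Conference on Computer and Communications Security}, pages 154--167.

\bibitem[Gans and Halaburda(2023)]{gans2023}
Gans, J.~S. and Halaburda, H. (2023). ``Zero cost'' majority attacks on permissionless blockchains. arXiv:2308.06568.

\bibitem[Gans and Halaburda(2024)]{gans2024}
Gans, J.~S. and Halaburda, H. (2024). ``Zero cost'' majority attacks on permissionless proof of work blockchains. \emph{Management Science}, 70(6):4155--4165.

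\bibitem[Moroz et~al.(2020)]{moroz2020}
Moroz, D.~J., Aronoff, D.~J., Narula, N., and Parkes, D.~C. (2020). Double-spend counterattacks: Threat of retaliation in proof-of-work systems. arXiv:2002.10736.

\bibitem[Nakamoto(2008)]{nakamoto2008}
Nakamoto, S. (2008). Bitcoin: A peer-to-peer electronic cash system. White paper.

\end{thebibliography}

\end{document}
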